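# Efficient Inference for Order-Free Queries on Weakly Coupled Networks

Claude

*Autonomous unpublished manuscript*

## Abstract

We study multiplicative approximation of the probability of a complex query on a graphical model with cycles. Our queries are disjunctions of *order-free* terms: Boolean functions for which a decision diagram of polynomial width can be built in every variable order. They include threshold DNFs with polynomially bounded integer weights, any Boolean function of a fixed number of such weighted sums, and systems of logarithmically many parity constraints. For every fixed $\gamma>0$, we give a fully polynomial randomized approximation scheme and a sampler for these queries on all Ising models whose interaction matrix has spectral width at most $1-\gamma$. The graph and the external fields are arbitrary. Above width 1, a single conjunction is known to be NP-hard, and we show that a small diagram in just one order does not suffice at any fixed coupling strength. The algorithm also applies to bounded-degree Bayesian networks with sufficiently weak dependence, and to two-layer sigmoid networks with Gaussian inputs and weight norm bounded below 1. The exponent of the running time grows rapidly as $\gamma\to0$.

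## 1 Introduction

Approximate inference has advanced along two fronts. For distributions, we now know when marginals of a general Ising model can be approximated: the problem is tractable if the eigenvalues of the interaction matrix lie in an interval of length less than 1, and NP-hard for longer intervals (Eldan et al., 2022; Galanis et al., 2024). For queries, Dworkin, Kearns and Xia (2014) extended the method of Karp, Luby and Madras (KLM, 1989) to show that marginal inference yields inference for DNF formulas. They also handled *threshold DNFs*, whose terms compare a weighted sum with a threshold, but only on trees, where a dynamic program can track the partial sum. We ask whether such queries remain tractable on a network with no tree structure at all.

We show that they do, up to the threshold for marginals, and that the linear form of the term plays no role. What matters is that its dynamic program can read the variables *in any order*. We call such terms order-free. For each fixed $\gamma>0$, our algorithm approximates the probability of a disjunction of order-free terms within a factor $1\pm\epsilon$, on any Ising model of spectral width at most $1-\gamma$. It runs in time polynomial in the size of the model, the number and width of the terms, and $1/\epsilon$. The event may be exponentially rare, and no lower bound on any conditional probability is assumed. The evidence may be a formula of the same kind.

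For example, take the portfolio setting of Dworkin et al., and suppose defaults spread through a network of weak pairwise exposures with many cycles. We can estimate the probability that some portfolio exceeds its loss limit, given that the market lost exactly a stated amount and exactly a stated number of issuers defaulted. The losses must be polynomially bounded integers.

The difficulty is that conditioning on such a term destroys the structure that high-temperature algorithms use. The equation $x_1+\dots+x_{n-1}=(n-1)x_n$ has two solutions in $\{-1,1\}^n$, and they differ in every coordinate. More elaborate equations create many separated modes, and the interactions can change the weight of each mode exponentially.

Our approach has three steps. First, we color the variables at random with a constant number of colors and run the dynamic program one color at a time. Its states at the color boundaries divide the satisfying assignments into polynomially many *boxes*. Second, we give each box a variational upper bound that is the integral of a log-concave function. Third, we correct the bound by importance sampling. The main contribution is a proof that the bound is tight within a polynomial factor on boxes carrying almost all of the probability. It rests on an inequality that holds for *every* distribution on the cube: a likely event that makes random color classes independent cannot hide well-separated modes (Lemma 2).

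The result is not a practical algorithm, since its exponent is $\exp(O(1/\gamma^2))$. As in Dworkin et al., the dependence on the weights is pseudo-polynomial. We do not address their open cases of polytrees and of dense networks with binary inputs.

### 1.1 Related Work

Table 1 compares our results with earlier ones.

| | **DNF** | **Threshold DNF** | **Order-free DNF** | **Diagram in one order** |
|---|---|---|---|---|
| **Product** | KLM | Dworkin et al. | dynamic program and KLM | exact |
| **Ising, width $\le1-\gamma$** | marginals and Dworkin et al. | **Corollary 1** | **Corollary 1** | NP-hard (Proposition 1) |
| **Ising, width above 1** | NP-hard (Galanis et al.) | NP-hard | NP-hard | NP-hard |

Table 1: Multiplicative approximation for distribution-query pairs. Weights and diagram widths are polynomially bounded, and $\gamma>0$ is fixed.

The closest work concerns Ising models under the single constraint that $\sum_i x_i$ is fixed. Carlson et al. (2022) treat bounded-degree ferromagnets, and Bauerschmidt et al. (2025) analyze the Kawasaki dynamics. Anari, Koehler and Vuong (2024) allow arbitrary fields and spectral width below $1/2$. These arguments use special properties of the all-ones constraint, such as local limit theorems or negative dependence. Mikulincer and Sohn (2025) allow a soft quadratic penalty on a general linear form, provided each variable's coefficient in the penalty is polynomially small. All of these algorithms are far faster than ours. We know of no published algorithm, under the spectral condition and with arbitrary fields, for even one exact equation with general polynomially bounded coefficients. Celis et al. (2017) handle such equations by interpolation, but they require exact evaluation of the generating polynomial.

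We borrow several ideas. Passing from an Ising model to a log-concave latent variable is due to Bauerschmidt and Bodineau (2019). Koehler, Lee and Risteski (2022) combine that representation with variational fitting and importance sampling, for Ising models with a few outlying eigenvalues. Variational upper bounds on the probability of an event appear in Jaakkola and Jordan (1999) and Ravikumar and Lafferty (2004), without a polynomial guarantee on their ratio. Lemma 2 is in the spirit of correlation rounding (Raghavendra and Tan, 2012) and of decompositions into near-product measures (Austin, 2020). Its proof uses the chain rule and Pinsker's inequality in the manner of Marton (1986).

## 2 Preliminaries

Assignments are vectors $x\in\{-1,1\}^n$. We write $|\cdot|$ for the Euclidean norm, $\|\cdot\|$ for the operator norm, $H$ for entropy and $\mathrm{KL}$ for relative entropy. Logarithms are natural.

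An *ordered decision diagram* (Bryant, 1986) has $n+1$ layers of states and reads one variable per layer, in a fixed order. Each state outside the last layer has one successor for each value of its variable. There is one start state and one accepting state. The *width* is the size of the largest layer.

**Definition 1 (Queries).** An *order-free term of width $r$* is a Boolean function $T$, given with a procedure that takes any order of the variables and returns a diagram for $T$ of width at most $r$, in time polynomial in $n$ and $r$. An *order-free DNF* is a disjunction of such terms.

A conjunction has width 2. An efficiently computable function of integer linear forms whose absolute coefficients sum to $W_1,\dots,W_l$ has width $\prod_j(W_j+1)$, because the state can record the partial sums. This covers threshold terms, equations, and Boolean combinations of them. A system of $l$ parity constraints has width $2^l$. The conjunction of terms of widths $r$ and $r'$ has width $rr'$. We identify a term with its set of satisfying assignments.

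**Definition 2 (Distributions).** For $0<\gamma\le1$, a distribution $P$ is *$\gamma$-weakly coupled* if it is given in the form
$$P(x)\propto\int_{\mathbb R^d}\exp\big(-U(y)+(h+\Theta y)\cdot x\big)\,dy .$$
Here $h\in\mathbb R^n$ is arbitrary and $\|\Theta\|^2\le1-\gamma$. The function $U$ is twice differentiable and efficiently computable, with $I\preceq\nabla^2U\preceq\Lambda I$ and $|\nabla U(0)|\le\Lambda$.

Section 5 puts several standard models in this form. For a nonempty set $B$ of assignments, define
$$G_B(\theta)=\log\sum_{x\in B}e^{\theta\cdot x},\qquad Z_B=\int e^{-U(y)+G_B(h+\Theta y)}\,dy .$$
Let $f_B$ be the integrand divided by $Z_B$, and let $\pi_{B,\theta}$ be the distribution on $B$ proportional to $e^{\theta\cdot x}$. Then $P(B)=Z_B/Z_{\mathrm{true}}$. Drawing $y\sim f_B$ and then $x\sim\pi_{B,h+\Theta y}$ produces a sample from $P(\cdot\mid B)$.

We use two published facts about a $\mu$-strongly convex function $V$ on $\mathbb R^d$ and the density $\hat f\propto e^{-V}$.

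**Fact 1** (Applegate and Kannan, 1991; Lovász and Vempala, 2006). Suppose $\nabla V$ is $L$-Lipschitz and $|\nabla V(0)|\le L$. Using evaluations of $V$ and time polynomial in $d,L,1/\mu,1/\epsilon$, one can estimate $\int e^{-V}$ within a factor $1\pm\epsilon$ with probability $1-\epsilon$. In the same time one can sample from $\hat f$ within total variation distance $\epsilon$.

**Fact 2** (Bakry and Émery, 1985; Bobkov and Ledoux, 2000). For every positive $C^1$ density $f$,
$$\mathrm{KL}(f\|\hat f)\le\frac1{2\mu}\,\mathrm E_f\big|\nabla\log(f/\hat f)\big|^2 .$$

As is usual with Fact 1, we count real arithmetic operations. Every function value below can be computed to additive error $2^{-p}$ with overhead polynomial in $p$ and the input length, and we omit these errors.

## 3 General Algorithm

We first reduce the problem for one satisfiable term $T$ to three subroutines.

**Definition 3 (Subroutines).**

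- **Partition** randomly divides $T$ into sets $B_1,\dots,B_N$, some of which may be empty.
- **Exact** takes one of the nonempty sets $B$ and a vector $\theta$. It computes $G_B(\theta)$ and samples from $\pi_{B,\theta}$.
- **Upper** computes a value $\hat G_B(\theta)\ge G_B(\theta)$. The function $\hat G_B$ is convex and differentiable, and its gradient lies in $[-1,1]^n$ and is $(1+\gamma/2)$-Lipschitz.

Define $\hat Z_B$ and $\hat f_B$ in the same way as $Z_B$ and $f_B$, with $\hat G_B$ in place of $G_B$. Let $\Delta_B(y)=(\hat G_B-G_B)(h+\Theta y)\ge0$. We abbreviate the subscript $B_s$ to $s$. The subroutines are *$b$-tight*, for $0<b\le1$, if
$$\mathrm E\sum_{s:\,B_s\ne\emptyset}\frac{Z_s}{Z_T}\left(\frac{\hat Z_s}{Z_s}\right)^b\le N, \tag{1}$$
where the expectation is over Partition.

The map $y\mapsto\hat G_B(h+\Theta y)$ has a gradient with Lipschitz constant at most $(1+\gamma/2)(1-\gamma)\le1-\gamma/2$. Hence
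$$V_B(y)=U(y)-\hat G_B(h+\Theta y)\quad\text{is }(\gamma/2)\text{-strongly convex}. \tag{2}$$
Fact 1 therefore applies to $\hat Z_B$ and $\hat f_B$, with $L=\Lambda+\sqrt n$.

**Algorithm 1** (input $P,T,\epsilon$)

1. Set $K=(N/\epsilon^2)^{1/b}$ and $M=\lceil8K^2\epsilon^{-2}\log(2N/\epsilon)\rceil$. Call Partition.
2. For each nonempty $B_s$, compute an estimate $\tilde Z_s$ of $\hat Z_s$ within a factor $1\pm\epsilon$.
3. For each nonempty $B_s$, let $\tilde\tau_s$ be the average of $e^{-\Delta_s(y)}$ over $M$ draws $y\sim\hat f_s$.
4. Keep those $s$ with $\tilde\tau_s\ge1/(2K)$. Output $\tilde Z=\sum_{s\text{ kept}}\tilde Z_s\tilde\tau_s$.
5. Choose a kept $s$ with probability $\tilde Z_s\tilde\tau_s/\tilde Z$. Draw $y\sim\hat f_s$ and accept it with probability $e^{-\Delta_s(y)}$, making at most $M$ attempts. Output $x\sim\pi_{B_s,h+\Theta y}$.

If step 5 cannot be completed, the algorithm outputs an arbitrary assignment.

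**Theorem 1.** *Let $P$ be $\gamma$-weakly coupled, let the subroutines be $b$-tight, and let $0<\epsilon<1/10$. With probability at least $1-4\epsilon$,*
$$(1-\epsilon)^3Z_T\le\tilde Z\le(1+\epsilon)^2Z_T .$$
*The law of $x$ is within total variation distance $O(\epsilon)$ of $P(\cdot\mid T)$. The number of operations and subroutine calls is polynomial in $n,d,\Lambda,1/\gamma$ and $K$.*

*Proof.* Let $\tau_s=Z_s/\hat Z_s=\mathrm E_{\hat f_s}e^{-\Delta_s}$. Each of the following events fails with probability at most $\epsilon$.

- The sum in (1) is at most $N/\epsilon$. This is Markov's inequality.
- All estimates in step 2 are accurate. We apply Fact 1 with error $\epsilon/N$.
- All draws from the densities $\hat f_s$ agree with exact draws, under a suitable coupling. We apply Fact 1 with error $\epsilon/((N+1)M)$.
- For the exact draws, $|\tilde\tau_s-\tau_s|\le\epsilon/(4K)$ for every $s$. This is Hoeffding's inequality.

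Assume all four hold. By the first, the sets with $\tau_s<1/K$ have total weight
$$\sum_{s:\,\tau_s<1/K}\frac{Z_s}{Z_T}\le K^{-b}\,\frac N\epsilon=\epsilon .$$
Every other nonempty set is kept. Every kept set has $\tau_s\ge1/(4K)$, so $\tilde\tau_s$ is within a factor $1\pm\epsilon$ of $\tau_s$. Thus $\tilde Z_s\tilde\tau_s$ lies between $(1-\epsilon)^2Z_s$ and $(1+\epsilon)^2Z_s$, and the bound on $\tilde Z$ follows.

The same estimates show that step 5 chooses $s$ from a law within $O(\epsilon)$ of $(Z_s/Z_T)_s$. Each attempt succeeds with probability $\tau_s\ge1/(4K)$, so all attempts fail with probability at most $\epsilon$. An accepted $y$ has density $f_s$, and then $x$ has law $P(\cdot\mid B_s)$. □

It remains to construct tight subroutines with $N$ polynomial and $b$ constant.

## 4 Order-Free DNFs

Let $T$ be an order-free term of width $r$. Fix the constants
$$\eta=\frac\gamma8,\qquad \alpha=\frac1{2(1+\eta)^3},\qquad k=\big\lceil2e^{4/\eta^2}\big\rceil,\qquad b=\frac{\gamma\eta}{9k}.$$
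Note that $1\le1/(2\alpha)\le1+\gamma/2$.

**Partition Subroutine** Draw a uniform coloring $\chi\in[k]^n$, with color classes $A_1,\dots,A_k$. Order the variables class by class, and by increasing index within each class. Build the diagram for $T$ in this order, and number the states of each layer by elements of $[r]$.

For $s\in[r]^{k-1}$, let $B_s$ be the set of satisfying assignments whose path is at state $s_j$ after reading $A_j$, for every $j<k$. These $N=r^{k-1}$ sets partition $T$. Each is a *box* $C_1\times\dots\times C_k$, where $C_j\subseteq\{-1,1\}^{A_j}$ consists of the paths between two given states.

**Exact Subroutine** Both tasks are performed by the usual sum-product recursion on each of the $k$ segments of the diagram.

**Upper Subroutine** For a distribution $\rho$ on $\{-1,1\}^n$, define its *predictors*
$$q_i^\rho(x)=\mathrm E_\rho[x_i\mid x_1,\dots,x_{i-1}].$$
These use the natural order of the variables, which does not depend on $\chi$. Call $\rho$ *split* if the $k$ color classes are independent under it. In that case $q_i^\rho$ depends only on earlier variables with the same color as $i$. For a box $B$, the distribution $\pi_{B,\theta}$ is split.

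We set
$$\hat G_B(\theta)=\min_{c\in\mathbb R^n}\ \max_{\rho\text{ split on }B}\Big\{H(\rho)+\theta\cdot\mathrm E_\rho x+\alpha\sum_i\mathrm E_\rho\big(q_i^\rho-c_i\big)^2\Big\}. \tag{3}$$
Without the last term, this is the variational formula for $G_B$. The last term rewards distributions whose early variables predict their later ones. This fills in the gaps between modes and makes $\hat G_B$ smooth.

To measure the resulting error, let $\sigma$ be a split distribution with mean $c$, and define its *defect*
$$D(\sigma)=\max_{\rho\text{ split},\ \rho\ll\sigma}\Big\{\alpha\sum_i\mathrm E_\rho\big(q_i^\rho-c_i\big)^2-\mathrm{KL}(\rho\|\sigma)\Big\}.$$
The defect lies in $[0,4\alpha n]$, and it is zero for a product distribution. The lemmas below are proved in the appendix.

**Lemma 1.** *The function $\hat G_B$ meets the requirements of Definition 3 and can be evaluated in time polynomial in $n$, $r$ and $k$. Moreover, $\hat G_B(\theta)-G_B(\theta)\le D(\pi_{B,\theta})$.*

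The defect of a particular box can be of order $n$. The next lemma shows that this is unlikely for a heavy box of a random coloring.

**Lemma 2.** *Let $\pi$ be any distribution on $\{-1,1\}^n$. For each coloring $\chi$, let $B_\chi$ be a set such that either $\pi(B_\chi)=0$ or $\pi(\cdot\mid B_\chi)$ is split by $\chi$. Then, for uniform $\chi$,*
$$\mathrm E_\chi\Big[\pi(B_\chi)\exp\Big(\frac\eta{3k}\,D\big(\pi(\cdot\mid B_\chi)\big)\Big)\Big]\le1,$$
*where the expression in brackets is read as zero if $\pi(B_\chi)=0$.*

The idea is to compare the box with the predictors of $\pi$ itself, which know nothing about the colors. A second mode inside the box would let us change the predictions on one class while leaving the other classes alone. The predictors of $\pi$ would have to follow that change on exactly that class. They can do so only by guessing colors, and each guess costs about $\log k$ in relative entropy.

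Lemma 2 controls $\Delta_B$ only at points that are typical for the true density $f_B$. The upper bound could still place most of its mass elsewhere. Strong convexity rules this out.

**Lemma 3.** *For every nonempty box $B$, we have $\log(\hat Z_B/Z_B)\le(3/\gamma)\,\mathrm E_{f_B}\Delta_B$.*

We can now prove the main result.

**Theorem 2.** *Let $P$ be $\gamma$-weakly coupled, and let $F$ be a disjunction of $m$ order-free terms of width at most $r$. For $\epsilon,\delta\in(0,1/2)$, a randomized algorithm estimates $P(F)$ within a factor $1\pm\epsilon$ with probability at least $1-\delta$, in time*
$$(nd\Lambda)^{O(1)}\,(mr/\epsilon)^{C(\gamma)}\log(1/\delta),\qquad C(\gamma)=\exp\big(O(1/\gamma^2)\big).$$
*If $F$ is satisfiable, one can sample from $P(\cdot\mid F)$ within total variation distance $\epsilon$ in the same time.*

*Proof.* We first verify (1) for a satisfiable term $T$. Write $\pi_y=\pi_{T,h+\Theta y}$. Neither $\pi_y$ nor $f_T$ depends on $\chi$. For a nonempty $B_s$, the definitions give
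$$\frac{Z_s}{Z_T}\,f_s(y)=f_T(y)\,\pi_y(B_s),\qquad \pi_y(\cdot\mid B_s)=\pi_{B_s,h+\Theta y}.$$
Since $3b/\gamma=\eta/(3k)$, Lemma 3, Jensen's inequality and Lemma 1 yield
$$\frac{Z_s}{Z_T}\Big(\frac{\hat Z_s}{Z_s}\Big)^b\le\frac{Z_s}{Z_T}\,\mathrm E_{f_s}e^{\eta\Delta_s/(3k)}\le\mathrm E_{y\sim f_T}\Big[\pi_y(B_s)\exp\Big(\frac\eta{3k}D\big(\pi_y(\cdot\mid B_s)\big)\Big)\Big].$$
Fix the label $s$ and average over $\chi$. Lemma 2, applied separately for each $y$, bounds the result by 1. Summing over the $N$ labels proves (1).

Theorem 1 now estimates $Z_T$ and samples from $P(\cdot\mid T)$, with $K=(r^{k-1}/\epsilon^2)^{72k/\gamma^2}$. Applied to the constant term, it also estimates $Z_{\mathrm{true}}$, and hence $P(T)$.

The passage from terms to formulas is that of KLM. Discard the unsatisfiable terms, which can be recognized from their diagrams. Let $\phi_i$ be the probability, given $T_i$, that no earlier term holds. Then $P(F)=\sum_iP(T_i)\phi_i$, and $P(T_i)\le P(F)$ for every $i$. It therefore suffices to estimate each $P(T_i)$ with relative error $O(\epsilon)$ and each $\phi_i$ with additive error $O(\epsilon/m)$. Polynomially many independent runs of Algorithm 1, with accuracy a small constant times $\epsilon/m$, achieve this with probability $3/4$. Taking a median raises the confidence to $1-\delta$.

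To sample, choose $i$ in proportion to $P(T_i)$, draw from $P(\cdot\mid T_i)$, and accept if no earlier term holds. With exact inputs, a round accepts with probability at least $1/m$ and its output has law $P(\cdot\mid F)$. We run $O(m\log(1/\epsilon))$ rounds, with accuracy a small constant times $\epsilon/(m\log(1/\epsilon))$. □

If the evidence $E$ is a satisfiable order-free DNF, then $F\wedge E$ is also an order-free DNF, whose terms are the pairwise conjunctions. So Theorem 2 also approximates $P(F\mid E)=P(F\wedge E)/P(E)$.

## 5 Loopy Networks

We now give three families of weakly coupled distributions. In each corollary, "Theorem 2 applies" means that its estimate and sampler are available for all order-free DNFs.

### 5.1 Ising Models

An Ising model has $P(x)\propto\exp(\frac12x^\top Jx+h\cdot x)$ for a symmetric matrix $J$. Its *spectral width* is $\lambda_{\max}(J)-\lambda_{\min}(J)$.

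**Corollary 1.** *For each fixed $\gamma>0$, Theorem 2 applies to all Ising models of spectral width at most $1-\gamma$, with arbitrary $h$.*

*Proof.* Adding a multiple of the identity to $J$ does not change $P$, so we may assume $0\preceq J\preceq(1-\gamma)I$. Take $\Theta=J^{1/2}$ and $U(y)=|y|^2/2$. The Gaussian integral in Definition 2 is then proportional to $\exp(\frac12x^\top Jx+h\cdot x)$. □

In particular, we can sample from such a model conditioned on any fixed number of integer linear equations with polynomially bounded coefficients, together with $O(\log n)$ parity constraints. The only requirement on the right-hand sides is that a solution exists.

### 5.2 Two-Layer Networks

Let the input layer be $y\sim N(0,I_d)$. Given $y$, let the outputs be independent, with
$$\Pr[x_i=1\mid y]=\frac{e^{t_i}}{2\cosh t_i},\qquad t=h+\Theta y .$$

**Corollary 2.** *For each fixed $\gamma>0$, Theorem 2 applies to the outputs of every such network with $\|\Theta\|^2\le1-\gamma$, with arbitrary biases $h$.*

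*Proof.* Take $U(y)=|y|^2/2+\sum_i\log(2\cosh t_i)$. Then $I\preceq\nabla^2U\preceq2I$ and $|\nabla U(0)|\le\sqrt n$. □

When $d=n$, this allows dense weights of size a small constant times $1/\sqrt n$ with random signs. The large deviation bounds of Kearns and Saul (1998) are designed for weights of order $1/n$, with binary inputs.

### 5.3 Sparse Networks

Let $P(x)\propto e^{h\cdot x}\prod_e\psi_e(x_e)$, where each factor involves at most $a$ variables and each variable occurs in at most $\ell$ factors.

**Lemma 4.** *If every factor satisfies $|\psi_e-1|\le\beta:=(5\sqrt\ell)^{-a}/(4a)$, then $P$ is $\frac12$-weakly coupled, with $d\le\ell n$ and $\Lambda=3+\sqrt d$.*

**Corollary 3.** *Fix $a$ and $\ell$. Theorem 2 applies to every Bayesian network in which each node has fewer than $a$ parents and fewer than $\ell$ children, provided that*
$$\big|\Pr[x_i\mid\text{parents}]/p_i(x_i)-1\big|\le\beta$$
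*for some positive distributions $p_i$ on $\{-1,1\}$.*

*Proof.* Absorb the $p_i$ into $h$, and use the ratios as factors in Lemma 4. □

## 6 Hard Cases

Three restrictions in Corollary 1 cannot be dropped unless $\mathrm{NP}=\mathrm{RP}$.

The first is the spectral bound. Galanis et al. (2024, Theorem 1.1) prove that, for any fixed bound on the spectral width exceeding 1, approximating the partition function is NP-hard even within an exponential factor. The probability of the all-ones assignment, which is a single conjunction, determines the partition function.

The second is the polynomial dependence on $r$. For one equation with weights written in binary, deciding whether $P(T)>0$ under the uniform distribution is Subset Sum.

The third is the availability of more than one variable order. Our reduction uses the familiar device of amplifying weak couplings by matchings, as do Galanis et al.

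**Proposition 1.** *Fix any $\beta>0$. It is NP-hard to approximate $P(T)$ within a factor 2 when $P$ is an Ising model of spectral width $2\beta$ and $T$ is given by a diagram of width 3 in one order.*

*Proof.* Let $(V,E)$ be a graph without isolated vertices, and let $l=\lceil(|V|+3)/\beta\rceil$. For each edge $uv$, create $l$ pairs of variables, each with one member in a block for $u$ and the other in a block for $v$. Give every pair coupling $-\beta$. The interactions form a matching, so the spectral width is $2\beta$.

Let $T$ state that every block is constant. Reading the variables block by block gives a diagram of width 3, and
$$P(T)=\big(4e^\beta\cosh\beta\big)^{-l|E|}\sum_{\sigma\in\{-1,1\}^V}e^{2\beta l\,\mathrm{cut}(\sigma)} .$$
The sum is within a factor $2^{|V|}$ of its largest term. An estimate within a factor 2 therefore gives the maximum cut with error at most $(|V|+1)\log2/(2\beta l)<1/2$. □

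## 7 Future Work

The most pressing question is the exponent. The exponential dependence on $1/\gamma^2$ comes from a single step in the proof of Lemma 2, and we do not know whether it is necessary. The Subset Sum obstruction does not apply to a single inequality, so threshold terms with binary weights and arbitrary fields may also be tractable. Our method would need a way to find polynomially many boxes for such a term. Finally, marginals of bounded-degree Ising models remain tractable up to the tree uniqueness threshold, which the spectral condition does not always reach. We leave open whether order-free queries do as well.

## References

N. Anari, F. Koehler, and T.-D. Vuong. Trickle-down in localization schemes and applications. In *STOC*, 2024. arXiv:2407.16104.

D. Applegate and R. Kannan. Sampling and integration of near log-concave functions. In *STOC*, 1991.

T. Austin. Multi-variate correlation and mixtures of product measures. *Kybernetika*, 56, 2020.

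D. Bakry and M. Émery. Diffusions hypercontractives. In *Séminaire de Probabilités XIX*, 1985.

R. Bauerschmidt and T. Bodineau. A very simple proof of the LSI for high temperature spin systems. *Journal of Functional Analysis*, 276, 2019.

R. Bauerschmidt, T. Bodineau, and B. Dagallier. Kawasaki dynamics beyond the uniqueness threshold. *Probability Theory and Related Fields*, 2025.

S. Bobkov and M. Ledoux. From Brunn–Minkowski to Brascamp–Lieb and to logarithmic Sobolev inequalities. *Geometric and Functional Analysis*, 10, 2000.

R. Bryant. Graph-based algorithms for Boolean function manipulation. *IEEE Transactions on Computers*, 35, 1986.

C. Carlson, E. Davies, A. Kolla, and W. Perkins. Computational thresholds for the fixed-magnetization Ising model. In *STOC*, 2022.

L. E. Celis, A. Deshpande, T. Kathuria, D. Straszak, and N. Vishnoi. On the complexity of constrained determinantal point processes. In *APPROX/RANDOM*, 2017.

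L. Dworkin, M. Kearns, and L. Xia. Efficient inference for complex queries on complex distributions. In *AISTATS*, 2014.

R. Eldan, F. Koehler, and O. Zeitouni. A spectral condition for spectral gap: fast mixing in high-temperature Ising models. *Probability Theory and Related Fields*, 182, 2022.

A. Galanis, A. Kalavasis, and A. V. Kandiros. On sampling from Ising models with spectral constraints. arXiv:2407.07645, 2024.

M. Grötschel, L. Lovász, and A. Schrijver. *Geometric Algorithms and Combinatorial Optimization*. Springer, 1988.

T. Jaakkola and M. Jordan. Variational probabilistic inference and the QMR-DT network. *Journal of Artificial Intelligence Research*, 10, 1999.

R. Karp, M. Luby, and N. Madras. Monte-Carlo approximation algorithms for enumeration problems. *Journal of Algorithms*, 10, 1989.

M. Kearns and L. Saul. Large deviation methods for approximate probabilistic inference. In *UAI*, 1998.

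F. Koehler, H. Lee, and A. Risteski. Sampling approximately low-rank Ising models: MCMC meets variational methods. In *COLT*, 2022.

L. Lovász and S. Vempala. Fast algorithms for logconcave functions: sampling, rounding, integration and optimization. In *FOCS*, 2006.

K. Marton. A simple proof of the blowing-up lemma. *IEEE Transactions on Information Theory*, 32, 1986.

D. Mikulincer and Y. Sohn. Fast mixing in Ising models with a negative spectral outlier via Gaussian approximation. arXiv:2512.22803, 2025.

J.-J. Moreau. Proximité et dualité dans un espace hilbertien. *Bulletin de la Société Mathématique de France*, 93, 1965.

P. Raghavendra and N. Tan. Approximating CSPs with global cardinality constraints using SDP hierarchies. In *SODA*, 2012.

P. Ravikumar and J. Lafferty. Variational Chernoff bounds for graphical models. In *UAI*, 2004.

## Technical Appendix

**Proof of Lemma 1.** *Smoothness.* Define
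$$\Psi(\theta)=\max_{\rho\text{ split on }B}\Big\{H(\rho)+\theta\cdot\mathrm E_\rho x+\alpha\sum_i\mathrm E_\rho(q_i^\rho)^2\Big\}.$$
This is a maximum of affine functions with slopes in $[-1,1]^n$, so it is convex and its subgradients lie in that cube. Since $\mathrm E_\rho q_i^\rho=\mathrm E_\rho x_i$, expanding the square in (3) gives
$$\hat G_B(\theta)=\min_c\big\{\Psi(\theta-2\alpha c)+\alpha|c|^2\big\}=\min_{\theta'}\Big\{\Psi(\theta')+\frac{|\theta-\theta'|^2}{4\alpha}\Big\}.$$
Thus $\hat G_B$ is the Moreau envelope of $\Psi$. By the standard properties of the envelope (Moreau, 1965), it is convex and differentiable, with a $1/(2\alpha)$-Lipschitz gradient. The gradient equals the minimizing $c$ and is a subgradient of $\Psi$, so it lies in $[-1,1]^n$.

*Comparison with $G_B$.* For every $\rho$ on $B$,
$$H(\rho)+\theta\cdot\mathrm E_\rho x=G_B(\theta)-\mathrm{KL}(\rho\|\pi_{B,\theta}).$$
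Choosing $\rho=\pi_{B,\theta}$ in (3) shows that $\hat G_B\ge G_B$. Choosing $c$ to be the mean of $\pi_{B,\theta}$ shows that $\hat G_B-G_B\le D(\pi_{B,\theta})$.

*Evaluation.* Let $H_2(q)$ be the entropy of a $\pm1$ variable with mean $q$. By the chain rule, the objective defining $\Psi$ equals
$$\sum_i\mathrm E_\rho\big[H_2(q_i^\rho)+\theta_iq_i^\rho+\alpha(q_i^\rho)^2\big].$$
It is a sum of separate objectives for the $k$ classes. Within a class, the diagram reads the variables in their natural order. Choosing a distribution on $C_j$ therefore amounts to choosing a mean $q$ for the next variable after each prefix, and backward induction finds the optimum.

Specifically, delete the states of the segment that cannot reach its end state, and give the end state value $R=0$. A state $v$ that reads $x_i$ and has successors $v_+$ and $v_-$ gets the value
$$R(v)=\max_{-1\le q\le1}\Big\{H_2(q)+\theta_iq+\alpha q^2+\tfrac{1+q}2R(v_+)+\tfrac{1-q}2R(v_-)\Big\}.$$
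If one successor was deleted, $q$ is forced to be $\pm1$ accordingly. Since $H_2''\le-1$ and $\alpha\le1/2$, this is a concave maximization in one variable. Summing the values of the $k$ start states gives $\Psi(\theta)$.

Finally, $\hat G_B(\theta)$ is the minimum of a Lipschitz convex function of $c\in[-1,1]^n$, which the ellipsoid method computes (Grötschel et al., 1988). □

**Proof of Lemma 2.** We may assume that $\pi(B_\chi)>0$ for some $\chi$. For each such coloring, write $\sigma_\chi=\pi(\cdot\mid B_\chi)$ and $D_\chi=D(\sigma_\chi)$. Let $Q$ be any distribution on these colorings, and set
$$\kappa=\mathrm E_Q\log\frac1{\pi(B_\chi)},\qquad I=\kappa+\mathrm{KL}(Q\|\mathrm{Unif}).$$
We will prove that
$$\mathrm E_QD_\chi\le\frac{3k}\eta\,I. \tag{4}$$

This implies the lemma. Let $S$ be the expectation to be bounded, and take $Q(\chi)=k^{-n}\pi(B_\chi)e^{\eta D_\chi/(3k)}/S$. Then $I=\frac\eta{3k}\mathrm E_QD_\chi-\log S$, so (4) gives $\log S\le0$.

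Both $\rho$ and $\sigma_\chi$ are split in the definition of the defect. Hence $D_\chi=\sum_jD_{\chi,j}$, where $D_{\chi,j}$ is the same maximum taken for the marginal of $\sigma_\chi$ on $A_j$. Fix a color $j$. It suffices to show that $\mathrm E_QD_{\chi,j}\le3I/\eta$.

*Step 1: a hybrid assignment.* Let $\rho_\chi$ be the split distribution that attains $D_{\chi,j}$ on $A_j$ and agrees with $\sigma_\chi$ on every other class. Put $t=\mathrm E_Q\mathrm{KL}(\rho_\chi\|\sigma_\chi)$.

Draw $\chi\sim Q$. Given $\chi$, draw $x\sim\rho_\chi$ and $x'\sim\sigma_\chi$ independently. Let $z$ agree with $x$ on $A_j$ and with $x'$ elsewhere. Given $\chi$, the hybrid $z$ has law $\rho_\chi$. Expectations below refer to this experiment unless stated otherwise.

Let $q_i$, $p_i$ and $g_i$ be the predictors of $\rho_\chi$, $\sigma_\chi$ and $\pi$, respectively. Set $g_i=0$ on prefixes that have probability zero under $\pi$. The function $g_i$ does not depend on $\chi$.

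Since $\sigma_\chi=\pi/\pi(B_\chi)$ on $B_\chi$, we have
$$\mathrm E\,\mathrm{KL}(\rho_\chi\|\pi)=t+\kappa,\qquad \mathrm E\,\mathrm{KL}(\sigma_\chi\|\pi)=\kappa .$$
By Pinsker's inequality, two $\pm1$ variables with means $u$ and $u'$ have relative entropy at least $(u-u')^2/2$. The chain rule then gives
$$\mathrm E\sum_{i=1}^n\big(q_i(z)-g_i(z)\big)^2\le2(t+\kappa),\qquad \mathrm E\sum_{i=1}^n\big(p_i(x')-g_i(x')\big)^2\le2\kappa. \tag{5}$$

*Step 2: the other classes.* Let $e_i=g_i(z)-g_i(x')$ and $v_i=e_i^2/4\in[0,1]$. Suppose $i\notin A_j$. Then $z$ and $x'$ agree on the class of $i$, and $\rho_\chi$ and $\sigma_\chi$ have the same marginal there. Hence $q_i(z)=p_i(x')$, and
$$e_i=\big(g_i(z)-q_i(z)\big)+\big(p_i(x')-g_i(x')\big).$$
By (5),
$$\mathrm E\sum_{i\notin A_j}v_i\le\tfrac14\big(4(t+\kappa)+4\kappa\big)\le t+2I. \tag{6}$$

*Step 3: the class $A_j$.* Consider a reference experiment in which $\chi$ is uniform, $x$ and $x'$ have law $\pi$, and all three are independent. Define $z$ and $v_i$ from $(\chi,x,x')$ by the same formulas as before. The relative entropy of the actual law of $(\chi,x,x')$ with respect to the reference law is
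$$\mathrm{KL}(Q\|\mathrm{Unif})+(t+\kappa)+\kappa\le t+2I .$$

The number $v_i$ is determined by $x$, $x'$ and $\chi_1,\dots,\chi_{i-1}$. In the reference experiment, $\chi_i$ is therefore uniform given these variables and $v_i$. Let $\lambda=4/\eta^2$. For every $v\in[0,1]$,
$$\tfrac1ke^{\lambda v}+\big(1-\tfrac1k\big)e^{-v}\le1,$$
because the left side is convex in $v$, equals 1 at $v=0$, and is at most $\frac12+\frac1e$ at $v=1$. Averaging over $\chi_n,\dots,\chi_1$ in turn, we obtain
$$\mathrm E_{\mathrm{ref}}\,e^\Phi\le1,\qquad\text{where }\ \Phi=\lambda\sum_{i\in A_j}v_i-\sum_{i\notin A_j}v_i .$$
The entropy inequality $\mathrm E\,\Phi\le\mathrm{KL}(\text{actual}\,\|\,\text{ref})+\log\mathrm E_{\mathrm{ref}}e^\Phi$ now gives $\mathrm E\,\Phi\le t+2I$. Combining this with (6),
$$\mathrm E\sum_{i\in A_j}e_i^2\le\frac8\lambda(t+2I)=2\eta^2(t+2I). \tag{7}$$

*Step 4: conclusion.* For a random vector $u$, write $\|u\|_j=\big(\mathrm E\sum_{i\in A_j}u_i^2\big)^{1/2}$. We have
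$$q_i(z)-p_i(x')=\big(q_i(z)-g_i(z)\big)+e_i+\big(g_i(x')-p_i(x')\big).$$
The triangle inequality, (5), (7) and $\kappa\le I$ give
$$\|q(z)-p(x')\|_j\le(1+\eta)\sqrt{2(t+2I)}+\sqrt{2I}.$$

Let $c$ be the mean of $\sigma_\chi$. For $i\in A_j$, we have $q_i(z)=q_i(x)$. Given $\chi$, this is independent of $p_i(x')$, whose mean is $c_i$. Jensen's inequality therefore gives $\|q(x)-c\|_j\le\|q(z)-p(x')\|_j$.

Now square, using $(u+u')^2\le(1+\eta)u^2+(1+1/\eta)u'^2$, and multiply by $\alpha=1/(2(1+\eta)^3)$. The result is
$$\alpha\|q(x)-c\|_j^2\le t+2I+\frac I{\eta(1+\eta)^2}\le t+\frac{3I}\eta .$$
By the choice of $\rho_\chi$, we have $\mathrm E_QD_{\chi,j}=\alpha\|q(x)-c\|_j^2-t\le3I/\eta$. Summing over $j$ proves (4). □

**Proof of Lemma 3.** We omit the subscript $B$. The function $\Delta$ is the difference of $\hat G(h+\Theta y)$, whose gradient is 1-Lipschitz, and $G(h+\Theta y)$, which is convex. For all $y$ and $u$, it follows that
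$$0\le\Delta(y+u)\le\Delta(y)+\nabla\Delta(y)\cdot u+|u|^2/2 .$$
Taking $u=-\nabla\Delta(y)$ gives $|\nabla\Delta|^2\le2\Delta$ everywhere. By Lemma 1, $\Delta$ is bounded.

We have $\log(f/\hat f)=\log(\hat Z/Z)-\Delta$. By (2), Fact 2 applies with $\mu=\gamma/2$, and so
$$\log\frac{\hat Z}Z-\mathrm E_f\Delta=\mathrm{KL}(f\|\hat f)\le\frac1\gamma\,\mathrm E_f|\nabla\Delta|^2\le\frac2\gamma\,\mathrm E_f\Delta .$$
The lemma follows because $1+2/\gamma\le3/\gamma$. □

**Proof of Lemma 4.** Put $\omega=1/(2\sqrt\ell)$ and $c=e^{1/2}/\sin\omega$. Since $\omega\le1/2$, we have $1+c\le5\sqrt\ell$. For a standard normal $u$ and $x=\pm1$,
$$\mathrm E\,e^{\omega ux}=e^{\omega^2/2},\qquad \mathrm E\big[c\sin(u)\,e^{\omega ux}\big]=e^{\omega^2/2}\,x .$$

Introduce a real variable $u_{e,i}$ for each factor $e$ and each variable $i$ in it. Let $w_e(u)$ be the multilinear extension of $\psi_e$, evaluated at the point $(c\sin u_{e,i})_{i\in e}$. Applying the two identities to each monomial gives
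$$P(x)\propto\int\exp\Big(-\frac{|u|^2}2+h\cdot x+\omega\sum_{e}\sum_{i\in e}u_{e,i}x_i\Big)\prod_ew_e(u)\,du .$$

Every multilinear coefficient of $\psi_e-1$ has absolute value at most $\beta$. Hence $w_e-1$ and its first and second partial derivatives are bounded in absolute value by $\beta(1+c)^a\le1/(4a)$. In particular, $w_e\ge3/4$. The entries of $\nabla^2\log w_e$ are then at most $1/(2a)$ in absolute value, so its operator norm is at most $1/2$.

Different factors use disjoint sets of the variables $u_{e,i}$. The function $|u|^2/2-\sum_e\log w_e(u)$ therefore has Hessian between $\frac12I$ and $\frac32I$. Substituting $u=\sqrt2\,y$ gives a function $U$ with $I\preceq\nabla^2U\preceq3I$ and $|\nabla U(0)|\le\sqrt d$.

The rows of the resulting matrix $\Theta$ have disjoint supports, and each has at most $\ell$ nonzero entries, all equal to $\sqrt2\,\omega$. Thus $\|\Theta\|^2\le2\omega^2\ell=1/2$. □
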